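# Mixed Geometric Graphs Factor Uniquely & Sparse Networks Have a Well-Defined Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed graph is the union of independent graphs on one vertex set. Splitting its edges by the common-neighbors (CN) metric is an attempt to undo this union. The attempt presumes that a mixed graph has a well-defined list of parts. We ask whether it does, or whether entirely different graphs can mix to the same network.

We answer this question for constant average degree, at the level of local limits. We determine all factorizations of a mixture of any number of random geometric graphs, hyperbolic random graphs, and Erdős–Rényi noise, assuming no model for the factors. Each factor consists of some of the original geometric graphs and a share of the noise. The geometric graphs remain identifiable under arbitrary, unknown, locally tree-like noise, whereas uniqueness fails for stochastic block models. We also prove that every sparse local limit splits in exactly one way into Erdős–Rényi noise and a noise-free part.

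**Keywords:** Noise · Unique factorization · Local limits.

## 1 Introduction

The edges of a network often have several unrelated causes. Cohen, Fischbeck, Friedrich, and Krejca [8] model this by *mixed graphs*, which superpose a base graph and an overlay graph, neither of which has to be noise. They separate the two by the CN metric. For generated graphs, they compare the result with the parts that were put in. For a real network, no such parts are available, and they inspect the statistics of the output instead. This raises a more basic question: *does a mixed graph determine what it is made of?*

Earlier work on separation fixes a model for the parts. Abraham, Chechik, Kempe, and Slivkins [1] recover the metrics behind a union of small-world graphs of polylogarithmic degree. Filters based on Jaccard indices [15] or cliques [11] remove Erdős–Rényi noise from geometric graphs of at least logarithmic degree. The limits of recovering a known, sufficiently dense graph from such noise are also understood [12]. None of these results says which other explanations the same network admits.

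For sums of random variables, the analogous question is classical [13]. Raikov [16] proved that independent summands of a Poisson variable are Poisson up to shifts, while general distributions can have many unrelated factorizations. For sparse graphs, the role of the sum is played by the *free product* of random rooted graphs [2, 7, 14]. The nearest known results point in opposite directions. Free products of groups and of measured equivalence relations satisfy uniqueness theorems of Kurosh type (see [4]), which assume indecomposable factors and do not concern the laws of graphs. In free probability, Raikov's theorem is false [5]. We know of no earlier classification of the factors of a graph law, even for the Erdős–Rényi graph.

**Contribution.** We classify all factorizations of every mixture of the three random-graph models used in [8]. We allow all constant average degrees, including those at which a geometric graph has no giant component.

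**Setting.** We identify two graph sequences if they have the same local limit, that is, the same frequencies of neighborhoods of each fixed radius. Both our hypotheses and our conclusions concern these limits.

**Methodology.** Removing a vertex from the limit leaves a collection of branches, to which the factors contribute independently. This is a random version of the branch decomposition in [2]. We find rare, recognizable branches, which we call *anchors*, of which each geometric factor contributes at most one. Factoring the polynomial that counts anchors assigns the geometric graphs to the factors. A Raikov-type argument and a change of root show that only noise remains. We then recover the factors with a degree-weighted version of Male's formula for independent traffics [14].

**Results.** Every law has a unique maximal Erdős–Rényi factor and a unique cofactor (Theorem 1). Mixtures of geometric graphs and Erdős–Rényi noise have only the obvious factorizations (Theorem 2), which is our main result. The noise may be replaced by any unknown law without anchors, and the parts are still determined (Theorem 3). Some hypothesis of this kind is necessary (Theorem 4).

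**Conclusion.** For the generated graphs in [8], the ground truth is a property of the mixed graph itself. This yields a way to validate a split without knowing the parts (Section 4).

## 2 Preliminaries

Let $[L]=\{1,\dots,L\}$. Graphs are simple and locally finite. Rooted graphs $(G,o)$ are connected and considered up to isomorphism. A *block* is a bridge or a maximal 2-connected subgraph. Each component of $G-o$, together with $o$ and its edges to that component, is a *branch*, rooted at $o$. Each branch has exactly one block containing $o$.

### 2.1 Setting

Finite graphs *converge locally* to a distribution $\mu$ on rooted graphs if, for all $r$, the $r$-ball around a uniform vertex converges in distribution to the $r$-ball under $\mu$ [6]. For random graphs, we require the ball frequencies to converge in probability. A *law* is such a limit with finite expected root degree. Laws, also with colored edges, satisfy the *mass-transport principle* [3]: for all measurable $f\ge0$,
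$$\mathrm E\sum_v f(G,o,v)=\mathrm E\sum_v f(G,v,o).$$

The *free product* $\mu_1*\dots*\mu_L$ is built from a single root as follows. Whenever a vertex does not yet lie in a copy of $\mu_i$, attach an independent sample of $\mu_i$, rooted at that vertex, and give its edges color $i$. Finally, forget the colors. The copies are arranged in a tree, so the blocks of the product are the blocks of the copies. With two factors, we call the colors red and blue.

If graphs on $[n]$ converge to $\mu_1,\dots,\mu_L$ and are relabeled independently and uniformly, their union converges to the free product, with or without colors [7, 14]. Indeed, each newly explored vertex has an almost uniform position in the other graphs, and the explored parts collide with probability $o(1)$. The product is commutative and associative. We write $\mu_I$ for the product of the $\mu_i$ with $i\in I$. The empty product is a single vertex.

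### 2.2 Random-Graph Models

At constant average degree, the models of [8] have the following limits. See [9, 10] for the geometric ones. We always take the component of the root.

**Random Geometric Graphs.** An *RGG law* uses a Poisson process of intensity $k/\pi>0$ in the plane, with a root added at the origin. Points at distance at most $1$ are adjacent.

**Erdős–Rényi Graphs.** For edge probability $c/n$, the limit $\mathrm{er}(c)$ is the Galton–Watson tree with Poisson($c$) offspring. We have $\mathrm{er}(a)*\mathrm{er}(b)=\mathrm{er}(a+b)$, and $\mathrm{er}(0)$ is a single vertex.

**Hyperbolic Random Graphs.** An *HRG law* uses a Poisson process on $\mathbf R\times[1,\infty)$ with intensity $\rho w^{-\beta}\,dx\,dw$, where $\rho>0$ and $\beta\in(2,3)$. Points $(x,w)$ and $(x',w')$ are adjacent if $|x-x'|\le ww'$. The root is added at $x=0$, with a weight $w$ of density $(\beta-1)w^{-\beta}$.

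## 3 Theoretical Results

We first treat arbitrary laws (Section 3.1). We then isolate the property of geometric graphs that we need (Section 3.2) and state the classification (Section 3.3). All proofs are in Appendix A.

### 3.1 Subgraph Counts in Mixed Graphs

Expected subgraph counts can be infinite for power-law graphs, so we also record degrees. For a finite connected graph $H$ with a vertex $v_0$, define the formal power series
$$T_\mu(H)=\mathrm E\sum_\varphi\prod_{v\in V(H)}z_v^{\deg\varphi(v)},$$
where $\varphi$ ranges over the injective homomorphisms $H\to G$ with $\varphi(v_0)=o$. Prescribing all degrees bounds the number of maps, so each coefficient is finite. By mass transport, the series does not depend on $v_0$. For a single vertex, it is the generating function $D_\mu(z)$ of the root degree.

**Lemma 1.** *The series $T_\mu(H)$ determine $\mu$. Furthermore,*
$$T_{\alpha_1*\alpha_2}(H)=\sum_\chi\ \prod_{C\text{ red}}T_{\alpha_1}(C)\prod_{C\text{ blue}}T_{\alpha_2}(C).\tag{1}$$
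*Here $\chi$ ranges over the red–blue edge colorings of $H$ with monochromatic blocks. The products run over the components of the red and blue spanning subgraphs, including single vertices.*

The *red-edge measure* of $(\alpha_1,\alpha_2)$ is the finite measure $W$ on uncolored edge-rooted graphs defined by
$$\int f\,dW=\mathrm E\sum_{u:\ ou\text{ is red}}f(G,o,u),$$
where $(G,o)$ is sampled from $\alpha_1*\alpha_2$. By mass transport, $W$ is invariant under swapping $o$ and $u$.

**Lemma 2.** *The product $\alpha_1*\alpha_2$ and its red-edge measure determine $\alpha_1$ and $\alpha_2$.*

We call a law *noise-free* if it is not of the form $\nu*\mathrm{er}(c)$ with $c>0$.

**Theorem 1.** *If $\mu*\nu=\mu'*\nu$, then $\mu=\mu'$. Moreover, for every law $M$, there is exactly one pair $(\mu,c)$ such that $\mu$ is noise-free and $M=\mu*\mathrm{er}(c)$.*

### 3.2 Anchors

Fix a measurable set $\mathcal S$ of rooted 2-connected graphs. A block $K$ containing $v$ is an *anchor* of $v$ if $(K,v)\in\mathcal S$. In particular, bridges are never anchors. A law is *anchored* if the root has an anchor with positive probability and, almost surely,

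- **(A1)** every vertex has at most one anchor, and
- **(A2)** if two adjacent vertices both have an anchor, then the block of their edge is the anchor of both.

A law is *anchor-free* if almost surely no vertex has an anchor. This includes all laws on trees, such as the limits of configuration models, Chung–Lu graphs, and sparse stochastic block models.

For example, let $\mathcal S$ contain all infinite blocks. Then a law is anchored if it has at most one infinite block and the root lies in such a block with positive probability. This covers the lattices $\mathbf Z^d$ with $d\ge2$. Geometric graphs without an infinite component require a different choice.

**Lemma 3.** *There is a single set $\mathcal S$ for which all RGG laws and all HRG laws are anchored.*

### 3.3 The Factors of a Mixed Graph

In the next two theorems, all anchors refer to the same set $\mathcal S$, and the laws need not be distinct.

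**Theorem 2.** *Let $\mu_1,\dots,\mu_L$ be anchored, where $L\ge0$, and let $c\ge0$. If any two laws satisfy*
$$\alpha_1*\alpha_2=\mu_1*\dots*\mu_L*\mathrm{er}(c),$$
*then there are $I\subseteq[L]$ and $a\in[0,c]$ with*
$$\alpha_1=\mu_I*\mathrm{er}(a)\quad\text{and}\quad\alpha_2=\mu_{[L]\setminus I}*\mathrm{er}(c-a).$$

The case $L=0$ is Raikov's theorem for graphs: every factor of an Erdős–Rényi law is an Erdős–Rényi law. The case $L=1$, $c=0$ says that RGG and HRG laws are indecomposable. The general case adds that mixing creates no new factors.

Next, we allow an overlay whose model is unknown.

**Theorem 3.** *Let all $\mu_i$ and $\mu'_i$ be anchored, and let $\nu$ and $\nu'$ be anchor-free. If*
$$\mu_1*\dots*\mu_L*\nu=\mu'_1*\dots*\mu'_{L'}*\nu',$$
*then $L=L'$ and $\nu=\nu'$, and the two lists of anchored laws agree up to order.*

Among anchor-free laws, two factorizations need not even have a common refinement.

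**Theorem 4.** *There are limits $\nu_1,\nu_2,\nu'_1,\nu'_2$ of stochastic block models with $\nu_1*\nu_2=\nu'_1*\nu'_2$ such that no laws $\gamma_{ij}$ satisfy both $\nu_i=\gamma_{i1}*\gamma_{i2}$ and $\nu'_j=\gamma_{1j}*\gamma_{2j}$ for all $i,j\in[2]$.*

## 4 Splitting a Given Network

A *split* partitions the edges of a graph into two spanning subgraphs. For graphs converging to $M$, we call a split *faithful* if its parts converge to laws whose product is $M$. In other words, shuffling the vertex labels of one part and mixing again reproduces the local statistics of the network. This condition does not refer to a ground truth.

The *CN split* of [8] scores each edge by the number of common neighbors of its endpoints. One part receives a prescribed fraction of the edges, those of lowest score, with ties broken uniformly at random.

**Corollary 1.** *Let $G_n$ be a mixed graph whose base has an RGG or HRG law $\mu$ and whose overlay is Erdős–Rényi with edge probability $c/n$.*

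1. *In every faithful split, one part converges to $\mu*\mathrm{er}(a)$ for some $a\in[0,c]$. The other, the noise part, converges to $\mathrm{er}(c-a)$. For fixed $\ell$, with high probability only $o(n)$ vertices lie on a cycle of $G_n$ that has length at most $\ell$ and uses an edge of the noise part.*
2. *For any choice of fractions, the CN split is faithful only if one part converges to $\mathrm{er}(0)$.*

Thus, faithfulness certifies that the base law has been found, up to residual noise. The CN split ranks edges well [8], but it never gives an exact nontrivial factorization.

## 5 Conclusion

The local statistics of a mixture of geometric graphs and noise determine all of its factorizations, without any assumption on the factors. These statements concern limits. They neither identify the origin of each individual edge nor provide convergence rates.

Two questions remain open. Is the noise level of Theorem 1 additive, or can two noise-free laws mix to a law with noise? And can a faithful split that isolates all of the noise be computed efficiently without knowing the base model?

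## References

1. Abraham, I., Chechik, S., Kempe, D., Slivkins, A.: Low-distortion inference of latent similarities from a multiplex social network. SIAM J. Comput. **44** (2015)
2. Accardi, L., Lenczewski, R., Sałapata, R.: Decompositions of the free product of graphs. arXiv:math/0609329 (2006)
3. Aldous, D., Lyons, R.: Processes on unimodular random networks. Electron. J. Probab. **12** (2007)
4. Alvarez, A., Gaboriau, D.: Free products, orbit equivalence and measure equivalence rigidity. Groups Geom. Dyn. **6** (2012)
5. Benaych-Georges, F.: Failure of the Raikov theorem for free random variables. arXiv:math/0406079 (2004)
6. Benjamini, I., Schramm, O.: Recurrence of distributional limits of finite planar graphs. Electron. J. Probab. **6** (2001)
7. Bordenave, C., Guionnet, A., Male, C.: Large deviations for macroscopic observables of heavy-tailed matrices. arXiv:2409.14027 (2024)
8. Cohen, S., Fischbeck, P., Friedrich, T., Krejca, M.S.: The common-neighbors metric is noise-robust and reveals substructures of real-world networks. In: PAKDD. pp. 67–79 (2023)
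9. Fountoulakis, N., Müller, T.: Law of large numbers for the largest component in a hyperbolic model of complex networks. Ann. Appl. Probab. **28** (2018)
10. van der Hofstad, R., van der Hoorn, P., Maitra, N.: Local limits of spatial inhomogeneous random graphs. Adv. Appl. Probab. **55** (2023)
11. Kahle, M., Tian, M., Wang, Y.: Local cliques in ER-perturbed random geometric graphs. arXiv:1810.08383 (2018)
12. Lee, D., Pernice, F., Rajaraman, A., Zadik, I.: The fundamental limits of recovering planted subgraphs. arXiv:2503.15723 (2025)
13. Linnik, Yu.V., Ostrovskii, I.V.: Decomposition of Random Variables and Vectors. AMS (1977)
14. Male, C.: Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. Mem. Amer. Math. Soc. **267** (2020)
15. Parthasarathy, S., Sivakoff, D., Tian, M., Wang, Y.: A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475 (2017)
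16. Raikov, D.A.: On the decomposition of Gauss and Poisson laws. Izv. Akad. Nauk SSSR Ser. Mat. **2** (1938)
17. Teicher, H.: On the multivariate Poisson distribution. Skand. Aktuarietidskr. **37** (1954)

## A Omitted Proofs and Additional Details

### Additional Lemmas

The first lemma extends Raikov's theorem to series with additional variables. The first paragraph of its proof is the classical argument [13, 16, 17].

**Lemma 4.** *Let $F_1,F_2$ be power series in $s=(s_1,\dots,s_p)$ and $x=(x_1,\dots,x_q)$ with nonnegative, summable coefficients. Suppose that $F_1F_2=\exp(\sum_jc_js_j)\,Q(x)$, where $c_j\ge0$ and $Q\ne0$. Then $F_1(s,x)=\exp(\sum_j\lambda_js_j)\,F_1(0,x)$ for constants $\lambda_j\in[0,c_j]$.*

*Proof.* Fix $x\in(0,1]^q$. Both $F_i(0,x)$ are positive. Hence each $F_i(\cdot,x)$ is bounded coefficientwise by a multiple of $\exp(\sum_jc_js_j)$ and is entire of exponential type. It has no zeros, since the product has none. Its logarithm is thus entire, with real part bounded above by a linear function of $|s|$, and is therefore affine. So the claimed formula holds with numbers $\lambda_j(x)$, and it holds for $F_2$ with $c_j-\lambda_j(x)$. Nonnegativity of the coefficients gives $\lambda_j(x)\in[0,c_j]$.

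**We show that $\lambda_j$ is constant in each variable.** Let one coordinate $t$ of $x$ vary, and write $\lambda(t)=\lambda_j(x)$ and $P(t)=F_1(0,x)$. For all $k$, the function $\lambda^kP=\partial_{s_j}^kF_1(0,x)$ is a power series in $t$ with nonnegative coefficients. In particular, $\lambda$ is meromorphic on the unit disk. It is bounded on $(0,1)$, so it has no pole at $0$.

If $\lambda$ is not constant, then $\lambda(t)=b_0+b_dt^d+\dots$ with $d\ge1$ and $b_d\ne0$. By exchanging $F_1$ and $F_2$, we may assume $b_d<0$. Since $\lambda\ge0$, this forces $b_0>0$. Write $P=\sum_{i\ge e}p_it^i$ with $p_e>0$. The coefficient of $t^{e+d}$ in $\lambda^kP$ is
$$b_0^{k-1}(b_0p_{e+d}+kb_dp_e).$$
This is negative for large $k$, a contradiction. ∎

**Lemma 5.** *Fix $\theta\in(0,1]$. In a sample of $\nu$, keep the root, and keep every other vertex independently with probability $\theta$. The distribution of the root's component determines $\nu$.*

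*Proof.* By deleting further vertices, we obtain this distribution for every retention probability $t\le\theta$. Let $H$ be a finite rooted graph of radius at most $r$. The $r$-ball of the component is isomorphic to $H$ with probability
$$t^{|V(H)|-1}\sum_{j\ge0}a_j(1-t)^j.$$
Here $a_j$ is the expected number of induced rooted copies of $H$ whose vertices at distance less than $r$ from the root, measured in the copy, have exactly $j$ outside neighbors in total. The series converges for all $t\in(0,1]$, so it is analytic in $1-t$ on the unit disk. Its values for $t\le\theta$ thus determine $a_0$, which is the probability that the $r$-ball under $\nu$ is $H$. ∎

### Statements in the Main Paper

***Proof of Lemma 1.*** Consider the subgraph of $G$ formed by all edges with an endpoint at distance less than $r$ from $o$, and let $(H,v_0)$ be a possible value of it. This value occurs if and only if some injective homomorphism with $\varphi(v_0)=o$ satisfies $\deg\varphi(v)=\deg_H(v)$ for all $v$ at distance less than $r$ from $v_0$. In that case, there are exactly $|\mathrm{Aut}(H,v_0)|$ such maps. Its probability is therefore a normalized sum of coefficients of $T_\mu(H)$. These probabilities determine $\mu$.

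**Now, we prove eq. (1).** An embedding of $H$ into the colored product induces a coloring $\chi$ with monochromatic blocks. Fix $\chi$. For each vertex of $H$, link its red component to its blue component. The components and links form a tree, as one sees by adding the blocks of $H$ one at a time. The copies in the product form a tree in the same way. An embedding is injective on links, so it maps distinct components into distinct copies.

Thus, the embeddings inducing $\chi$ are obtained by embedding the components one at a time, moving outward from $v_0$. Each component goes into a fresh independent copy, rooted at a vertex that is already placed. The degree of each vertex is the sum of its red and blue degrees. Taking expectations gives the term of $\chi$ in eq. (1). ∎

If $H$ has an edge, eq. (1) takes the form
$$T_{\alpha_1*\alpha_2}(H)=T_{\alpha_1}(H)\prod_vD_{\alpha_2}(z_v)+T_{\alpha_2}(H)\prod_vD_{\alpha_1}(z_v)+\cdots,\tag{2}$$
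where the omitted terms involve only graphs with fewer edges. We may cancel nonzero factors, since formal power series form an integral domain.

***Proof of Lemma 2.*** The product determines $D_{\alpha_1}D_{\alpha_2}$, and
$$\int z^{\deg o}\,dW=zD'_{\alpha_1}(z)D_{\alpha_2}(z).$$
This determines $D'_{\alpha_1}/D_{\alpha_1}$ on $(0,1)$. Since $D_{\alpha_1}(1)=1$, it determines $D_{\alpha_1}$, and then $D_{\alpha_2}$.

We continue by induction on the number of edges of $H$. Choose an edge $v_0v_1$. The measure $W$ determines the contribution to eq. (1) of the colorings in which $v_0v_1$ is red. This contribution is $T_{\alpha_1}(H)\prod_vD_{\alpha_2}(z_v)$ plus terms known by induction. So $T_{\alpha_1}(H)$ is determined, and eq. (2) gives $T_{\alpha_2}(H)$. Lemma 1 completes the proof. ∎

***Proof of Theorem 1.*** From $D_\mu D_\nu=D_{\mu'}D_\nu$, we get $D_\mu=D_{\mu'}$. Induction with eq. (2) gives $T_\mu(H)=T_{\mu'}(H)$ for all $H$, so $\mu=\mu'$.

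**Existence.** Let $c$ be the supremum of all $a$ such that $\mathrm{er}(a)$ is a factor of $M$. It is at most the expected degree of $M$. Choose $M=\mu_j*\mathrm{er}(c_j)$ with $c_j\to c$. The size of an $r$-ball under $\mu_j$ is stochastically dominated by that under $M$. Hence a subsequence of the $\mu_j$ converges weakly, and its limit $\mu$ is a law by a diagonal argument.

Each ball probability of a product is a polynomial in finitely many ball probabilities of the factors. Thus $M=\mu*\mathrm{er}(c)$. By maximality of $c$, the law $\mu$ is noise-free.

**Uniqueness.** If $M=\mu'*\mathrm{er}(c')$, then $c'\le c$, and cancellation gives $\mu'=\mu*\mathrm{er}(c-c')$. If $\mu'$ is noise-free, then $c'=c$ and $\mu'=\mu$. ∎

***Proof of Lemma 3.*** The *prism* consists of two 100-cycles with corresponding vertices joined. It is 3-regular and triangle-free. Let $(K,v)\in\mathcal S$ if at least one of the following holds.

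- **(S1)** $K$ is infinite and contains an induced star $K_{1,6}$.
- **(S2)** $K$ contains an induced prism, and $v$ has five pairwise nonadjacent neighbors in $K$.

**Case of an RGG law.** Among six neighbors of a vertex, two subtend an angle of at most $60^\circ$ and are adjacent. So (S1) never occurs. If $(K,v)$ satisfies (S2), then all neighbors of $v$ lie in $K$, since any further neighbor forms a triangle with $v$ and one of the five. This gives (A1) and (A2).

Place 100 equally spaced points, at the same angles, on each of the circles of radii $14$ and $14.9$ around the origin. They induce a prism. Five equally spaced points at radius $0.9$ are pairwise nonadjacent neighbors of the root. Both properties survive small perturbations. With positive probability, every cell of a sufficiently fine grid on $[-16,16]^2$ contains a point. The points in this square then induce a 2-connected graph containing both structures, so the root has an anchor.

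**Case of an HRG law.** We use the following observation, which also appears in [9]. If $ab$ is an edge, $x_z$ lies between $x_a$ and $x_b$, and $w_z\ge w_a$, then
$$|x_z-x_b|\le w_aw_b\le w_zw_b,\tag{3}$$
so $z$ equals $b$ or is adjacent to it.

In an induced prism, a vertex of minimum weight would have two neighbors on the same side, and these would be adjacent by eq. (3). So (S2) never occurs. For (A1) and (A2), it suffices to show that there is at most one infinite block.

Let $V_j$ be the set of points with $2^j\le w<2^{j+1}$ and $|x|\le4^j/100$. Each $V_j\cup V_{j+1}$ is a clique. Let $V_j^\pm$ be the part of $V_j$ with $\pm x\ge4^j/200$. Its expected size is $\Theta(2^{(3-\beta)j})$. By the Borel–Cantelli lemma, almost surely both parts are nonempty for all large $j$.

We claim that every one-way infinite path meets or neighbors $V_i$ for arbitrarily large $i$. Bounded vertical strips contain finitely many points, so the path is horizontally unbounded, say to the right. For large $j$, choose $z\in V_j^+$ and an edge $ab$ of the path such that $x_z$ lies between $x_a$ and $x_b$, where $w_a\le w_b$. If $w_a\le w_z$, then eq. (3) applies. Otherwise, $w_b\ge2^j$, and hence $|x_b|\le w_b^2+4^j/100\le2w_b^2$. Choose $i>j$ with $4w_b\le2^i<8w_b$. Every point of $V_i$ is within horizontal distance $2.64w_b^2\le w_b2^i$ of $b$, and so is adjacent to $b$. This proves the claim.

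Consequently, no vertex separates the tails of two infinite paths. Two distinct infinite blocks would contain such paths separated by a cut vertex. So there is at most one infinite block.

Finally, consider the following events:

- All $V_j^\pm$ with $j\ge7$ are nonempty.
- The box $[0,1]\times[2^7,2^8)$ contains at least two points.
- For each $i\in[6]$, the box $[10i,10i+1]\times[1,2)$ contains a point.

The regions are disjoint, and their failure probabilities are below $1$ and summable. So all events hold together with positive probability. The two points lie in $V_7$. They are adjacent to the root and to the six other points, which are pairwise nonadjacent. Together with $\bigcup_{j\ge7}V_j$, all these vertices induce a 2-connected graph. Hence the root has an anchor of type (S1). ∎

***Proof of Theorem 2.*** Let $M$ be the common product. We compare its red–blue construction with its construction from $\mu_1,\dots,\mu_L$ and noise. By (A1), every vertex has at most $L$ anchors. We call it *full* if it has exactly $L$. The root is full with some probability $\theta>0$. An *anchor branch* is a branch whose block at the root is an anchor of the root. None of these notions refers to colors.

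For a measurable function $f$ from branches to $[0,1]$ and a rooted graph $Y$, let $f^Y$ be the product of $f$ over the branches of $Y$. Write $M(f)$ for its expectation under $M$. Define $R(f)$, $B(f)$, and $A_i(f)$ likewise, using only the red branches, the blue branches, and the branches of color $i$, respectively. Here the color of a branch is that of its edges at the root. Put $A_I=\prod_{i\in I}A_i$.

Let $m$ be the distribution of a branch consisting of a bridge with a sample of $M$ at its far end. The noise branches form a Poisson process of intensity $cm$. Different colors contribute independently, so
$$R(f)B(f)=M(f)=\exp\Big(c\int(f-1)\,dm\Big)\prod_{i\in[L]}A_i(f).\tag{4}$$

**We first distribute the anchored factors.** Take a finite measurable partition of the branches that separates anchor branches from the others. Let $f$ be constant on cells, with values $y=(y_j)$ on the anchor cells and $x=(x_j)$ on the other cells. All terms of eq. (4) are polynomials in $y$ over the fraction field of $\mathbf R[[x]]$. The exponential does not involve $y$. Each $A_i$ has degree exactly one and is thus irreducible. By unique factorization of polynomials, $R/A_I$ is independent of $y$ for some $I\subseteq[L]$.

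Let $f^\circ$ equal $1$ on anchor branches and $f$ elsewhere. We have shown that
$$R(f)A_I(f^\circ)=R(f^\circ)A_I(f).$$
Along a refining sequence of partitions that generates the Borel sets, some $I$ occurs infinitely often. Fix this $I$. Both sides above are generating functionals of finite point processes, and they agree on all partitions of the sequence. Hence they agree for all $f$. So, for positive $f$,
$$h(f):=R(f)/A_I(f)\ \text{ does not depend on the values of $f$ on anchor branches.}\tag{5}$$

Let $f_t$ be $f$ multiplied by $t$ on anchor branches. Then $R(f_t)$, $B(f_t)$, $A_i(f_t)$, and $M(f_t)$ are polynomials in $t$ of degrees $|I|$, $L-|I|$, $1$, and $L$. Denote their leading coefficients by $\hat R$, $\hat B$, $\hat A_i$, and $\hat M$. These are the same expectations as before, restricted to the event that the respective number of anchors is maximal. We also write $\hat M$ for the restriction of the measure $M$ to graphs with a full root. Comparing leading coefficients shows that $\hat R=h\prod_{i\in I}\hat A_i$ and that eq. (4) also holds with hats.

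**Next, we isolate the noise between full vertices.** Let $\mathcal F$ be the set of non-anchor branches in which some neighbor of the root is full. A full vertex has an anchor of every color $i$. So, by (A2), a root with an anchor of color $i$ has no branch of color $i$ in $\mathcal F$. Thus $\hat A_i(f)$ does not depend on the values of $f$ on $\mathcal F$.

Take a finite partition that separates $\mathcal F$ from its complement. Use variables $s$ for the cells in $\mathcal F$ and $x$ for all other cells. By eq. (4) with hats, Lemma 4 applies to $\hat R$ and $\hat B$. The constant it assigns to a cell $C\subseteq\mathcal F$ is the expected number $\lambda(C)$ of red branches in $C$, given that the root has $|I|$ red anchors. Hence $\lambda$ is a measure on $\mathcal F$ with $\lambda\le cm$. Approximating by simple functions, we obtain
$$h(f+g)=\exp\Big(\int g\,d\lambda\Big)h(f)\quad\text{if $g$ vanishes outside }\mathcal F,\tag{6}$$
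provided that $f$ and $f+g$ take values in $(0,1]$. Since $\lambda\le cm$, we may regard $\lambda$ as a measure on the rooted graphs at the far ends of bridges. In this sense, $\lambda\le c\hat M$.

**Now, we pass to edges.** Let $W$ be the red-edge measure of $(\alpha_1,\alpha_2)$, and let $W_I$ be the corresponding measure for the edges with colors in $I$. The finite signed measure $\sigma=W-W_I$ is invariant under swapping $o$ and $u$.

Describe $(G,o,u)$ by a triple $(b,u,Y)$, where $b$ is the branch containing $u$ and $Y$ is the rooted graph formed by the other branches. For measures $P,P'$ on rooted graphs, let $P\otimes P'$ be the measure obtained by joining a $P$-sample rooted at $o$ to an independent $P'$-sample rooted at $u$ by a bridge.

Let $f$ take values in a compact subinterval of $(0,1)$. Let $g(b,u)$ be bounded and vanish when the root degree of $b$ exceeds some constant. Put $\bar g(b)=\sum_ug(b,u)$, summing over the neighbors of the root in $b$. Differentiating in direction $\bar g$ selects one branch, so
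$$\int g(b,u)f^Y\,dW=B(f)\,\partial_{\bar g}R(f)=M(f)\,\partial_{\bar g}\log R(f).$$
The same holds for $W_I$ with $A_I$ in place of $R$ on the right. Subtracting gives
$$\int g(b,u)f^Y\,d\sigma=M(f)\,\partial_{\bar g}\log h(f).\tag{7}$$
Such integrals determine a finite signed measure. We draw three conclusions.

1. By eq. (5), $\sigma$ vanishes where $b$ is an anchor branch.
2. If $b$ is not an anchor branch and $u$ is full, then $b\in\mathcal F$. By eq. (6) and item 1, the restriction of $\sigma$ to $\{u\text{ is full}\}$ is $M\otimes\lambda$.
3. Suppose that $g$ vanishes on anchor branches, so that all anchors of $o$ lie in $Y$. Replace $f$ by $f_t$ in eq. (7) and take the coefficient of $t^L$. By eq. (5), this yields
$$\int_{\{o\text{ is full}\}}g(b,u)f^Y\,d\sigma=\hat M(f)\,\partial_{\bar g}\log h(f).\tag{8}$$

**Last, we change the root.** By item 2 and symmetry, the restriction of $\sigma$ to $\{o\text{ is full}\}$ is $\lambda\otimes M$. Where both endpoints are full, the two descriptions give $\hat M\otimes\lambda=\lambda\otimes\hat M$. Taking marginals shows that $\lambda=a\hat M$, where $a$ is the total mass of $\lambda$ divided by $\theta$. In particular, $a\in[0,c]$.

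The left side of eq. (8) therefore equals $a\hat M(f)\int\bar g\,dm$. Since $\hat M(f)>0$, we get $\partial_{\bar g}\log h(f)=a\int\bar g\,dm$. Substituting this into eq. (7) and using item 1 gives
$$W=W_I+a\,(M\otimes M).$$

Now consider the factorization $\big(\mu_I*\mathrm{er}(a),\ \mu_{[L]\setminus I}*\mathrm{er}(c-a)\big)$ of $M$. Its red noise branches form a Poisson process of intensity $am$, independent of all other branches. By the Mecke formula, they contribute $a(M\otimes M)$ to its red-edge measure. This measure thus equals $W$, and Lemma 2 completes the proof. ∎

***Proof of Theorem 3.*** The largest number of anchors that the root has with positive probability is both $L$ and $L'$. The product thus determines which vertices are full, as well as the probability $\theta>0$ that the root is full.

Keep an edge if both endpoints are full and its block is an anchor of neither. By (A2), this keeps exactly the $\nu$-edges between full vertices. The vertices of the root's copy of $\nu$ receive independent copies of all $\mu_i$, so they are full independently with probability $\theta$. Conditional on a full root, its remaining component has the distribution of Lemma 5. The same holds for $\nu'$, so $\nu=\nu'$.

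Theorem 1 now gives $\mu_{[L]}=\mu'_{[L]}$. If $L\ge1$, Theorem 2 with $c=0$ yields a set $I$ with $\mu'_1=\mu_I$ and $\mu'_{[L]\setminus\{1\}}=\mu_{[L]\setminus I}$. Counting anchors shows that $|I|=1$. The claim follows by induction. ∎

***Proof of Theorem 4.*** We transfer the classical double factorization of the uniform distribution on six points to graphs. Let $X\ge0$ take finitely many values. Give the vertices independent types distributed as $X$, and join $u$ and $v$ with probability $(X_u+X_v)/n$. Call the limit $N(X)$. Under superposition, edge probabilities add up to an error of $O(n^{-2})$. So $N(X)*N(X')=N(X+X')$ for independent $X,X'$. Furthermore,
$$D_{N(X)}(z)=\mathrm E\,e^{(X+\mathrm EX)(z-1)}.$$

Let $k$ be large. Define $\nu_1,\nu_2,\nu'_1,\nu'_2$ by taking $X/k$ uniform on $\{0,1\}$, $\{0,2,4\}$, $\{0,1,2\}$, and $\{0,3\}$, respectively. Both products correspond to the uniform distribution on $\{0,\dots,5\}$. With $\zeta=e^{k(z-1)}$, the four degree generating functions are, up to zero-free factors,
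$$1+\zeta,\qquad(1+\zeta+\zeta^2)(1-\zeta+\zeta^2),\qquad1+\zeta+\zeta^2,\qquad(1+\zeta)(1-\zeta+\zeta^2).$$

Suppose that the laws $\gamma_{ij}$ exist. As in Lemma 4, their degree generating functions are entire of exponential type. Every zero of $D_{\gamma_{22}}$ is a common zero of $D_{\nu_2}$ and $D_{\nu'_2}$, so it is a simple zero of $1-\zeta+\zeta^2$. Conversely, such a zero belongs to $D_{\nu'_2}$ but not to $D_{\nu_1}$. It thus does not belong to $D_{\gamma_{12}}$, and so belongs to $D_{\gamma_{22}}$. Hadamard's factorization theorem gives
$$D_{\gamma_{22}}(z)=e^{s(z-1)}(1-\zeta+\zeta^2)$$
for a real $s$.

The expected degree $s+k$ is at most that of $\nu'_2$, so $s\le2k$. The coefficient of $z$ is
$$e^{-s}\big(s(1-e^{-k}+e^{-2k})-ke^{-k}(1-2e^{-k})\big),$$
which forces $s>0$. For $j=\lfloor s+k\rfloor$, the coefficient of $z^j$ is then
$$\Pr[\mathrm{Po}(s)=j]-\Pr[\mathrm{Po}(s+k)=j]+\Pr[\mathrm{Po}(s+2k)=j].$$
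Uniformly in $s\in(0,2k]$, the middle probability is $\Theta(k^{-1/2})$ and the other two are $e^{-\Omega(k)}$. So this coefficient is negative, a contradiction. ∎

***Proof of Corollary 1.*** The limits in item 1 follow from Lemma 3 and Theorem 2. Count the cycles of length at most $\ell$ through a uniform vertex, once in $G_n$ and once after removing the noise part. Both counts converge in distribution to the count under $\mu$. The second never exceeds the first, so they agree with high probability. This proves item 1.

**Suppose that the high-score part is the noise part.** Since $\mu$ has triangles, the low-score part contains an edge of positive score with high probability. Then every edge of the high-score part lies on a triangle of $G_n$. By item 1, this part touches only $o(n)$ vertices, so it converges to $\mathrm{er}(0)$.

**Suppose that the low-score part is the noise part.** Under $\mu$, the root's component is a 4-cycle with positive probability. For an RGG law, perturb a square of side $0.9$. For an HRG law, perturb a translate of the points $(\pm12,6)$ and $(\pm1.9,2)$. In both cases, the region of possible further neighbors has finite intensity and is empty with positive probability.

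The four vertices also have no overlay edges with positive probability. So, with high probability, $\Omega(n)$ components of $G_n$ are 4-cycles, and their edges have score $0$. By item 1, the low-score part meets only $o(n)$ of them. As ties are broken uniformly, it contains only an $o(1)$ fraction of the edges of score $0$, and hence no edge of higher score. It thus has $o(n)$ edges and converges to $\mathrm{er}(0)$. ∎
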